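\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\eps{\varepsilon}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\cP{\mathcal P}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{predl}{Proposition}

\begin{document}

\centerline{\bf The Ratio Property of Exponential Distribution in Ageing Classes:}
\centerline{\bf Characterization and Exact Order of Stability}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The ratio of two i.i.d.\ exponential variables has the Fisher law with 2 and 2
degrees of freedom. Nikitin and Volkova based two exponentiality tests on this
property, although some other laws share it. We ask for which classes of life
distributions it is a characterization, and how stable it is there. The property
is shown to characterize the exponential law in the whole HNBUE class, but
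neither in the larger class $\mathcal L$ nor in the IMRL class. If it holds up to
$\eps$, the largest possible distance from exponentiality has the exact order
$(\ln 1/\eps)^{-3/2}$ in each of the classes DMRL, NBUE and HNBUE. Consequently
the Kolmogorov type test of Nikitin and Volkova is consistent against these
classes, and its uniform separation rate is exactly $(\ln n)^{-3/2}$. Against NBU
alternatives the rate is polynomial.
\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent positive observations with a distribution
function (df) $F$, and let $H_0$ be the hypothesis that $F$ is exponential with an
unspecified scale. Many tests of $H_0$ exploit some distributional identity, see
the survey \cite{Survey}. We are concerned with the following one.

\smallskip
{\it If $X$ and $Y$ are independent and have the same exponential law, then $X/Y$
has the df $H(t)=t/(1+t)$, $t\ge0$.}
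\smallskip

Noughabi and Arghami \cite{NA} used this property for testing. Nikitin and Volkova
\cite{NV} then introduced the $U$-empirical df
$H_n(t)=\frac1{n(n-1)}\sum_{i\ne j}{\bf 1}\{X_i/X_j<t\}$ and the statistics
$$
W_n=\int_0^\infty (H(t)-H_n(t))\,\lambda e^{-\lambda t}dt,\qquad
D_n=\sup_{t\ge0}|H(t)-H_n(t)|,
$$
where $\lambda>0$ is fixed. They found local Bahadur efficiencies of about $0.8$
to $0.93$ for four parametric alternatives. They also pointed out that, by the
results of Mauldon \cite{Mau} and Kotlarski \cite{Kot}, the property is not a
characterization, so that some alternatives escape both tests.

It is natural to ask whether this defect affects the alternatives of reliability
theory, that is, the ageing classes. Put
$$
H_F(t)=\P(X/Y<t),\qquad \Delta(F)=\sup_{t\ge0}|H_F(t)-H(t)|,
$$
$$
d(F)=\inf_{\lambda>0}\,\sup_{x\ge0}|\bar F(x)-e^{-\lambda x}|,
$$
where $X,Y$ are independent with df $F$, and $\bar F=1-F$. The statistic $D_n$
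estimates $\Delta(F)$. Our question is: {\it in which ageing classes does
$\Delta(F)=0$ imply $d(F)=0$, and how large can $d(F)$ be there when
$\Delta(F)\le\eps$?}

For the narrower classes the first part is essentially known. The tests of
Deshpande \cite{Desh} against IFRA and of Deshpande and Kochar \cite{DK} against
NBU alternatives rest on one-sided inequalities for $\P(X>kY)$. These come from a
pointwise comparison of $\bar F(ky)$ with $\bar F(y)^k$, which is not available in
the classes defined through the mean residual life. The closest analytic result is
due to Laha \cite{Laha}. He studied the Cauchy law of a ratio by means of Mellin
transforms, and characterized the normal law under additional assumptions on the
moments and on the zeros of the transform. We also use Mellin transforms, but
assume nothing about zeros. Our counterexamples use the classical device of phase
retrieval, multiplication of a transform by a factor of modulus one, see \cite{Ak}.

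We know of no earlier result on the second part of the question. The model for
such results is Sapogov's logarithmic estimate of stability in Cram\'er's theorem,
see the account in \cite{BCG}. Our main result is Theorem \ref{main}: in the
classes DMRL, NBUE and HNBUE the exact order of stability is
$(\ln1/\eps)^{-3/2}$.

Section 2 determines where the characterization holds. Sections 3 and 4 contain
the upper and the lower estimates of stability, and Section 5 applies them to the
tests. Throughout, $C$ and $c$ are positive absolute constants which may change
from line to line, and $s=\sigma+iy$ is a complex variable.

\section{Characterization in ageing classes}

\subsection{Some notions from reliability theory}

We always assume $F(0)=0$. Let $\mu=\E X$ and $G(x)=\int_x^\infty\bar F(t)dt$. The
df $F$ is called NBU (respectively NWU) if $\bar F(x+x')\le\bar F(x)\bar F(x')$
(respectively $\ge$) for all $x,x'\ge0$. A df with $\mu<\infty$ belongs to the class
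\begin{enumerate}
\item[i)] DMRL (IMRL), if the mean residual life $G/\bar F$ is nonincreasing
(nondecreasing), that is, if $G$ is log-concave (log-convex);
\item[ii)] NBUE, if $G\le\mu\bar F$;
\item[iii)] HNBUE, if $G(x)\le\mu e^{-x/\mu}$ for all $x\ge0$;
\item[iv)] $\mathcal L$, if $\E e^{-tX}\le(1+\mu t)^{-1}$ for all $t\ge0$.
\end{enumerate}
The following inclusions are standard \cite{BP}, \cite{Kl1}, \cite{Kl2}:
$$
{\rm NBU}\cup{\rm DMRL}\subset{\rm NBUE}\subset{\rm HNBUE}\subset\mathcal L .
$$
The classes IFR and IFRA lie in NBU, while DFR and DFRA lie in NWU.

\subsection{Mellin transforms}

Put $M(s)=\E X^s$ and $B(s)=M(s)/\Gamma(1+s)$. The characteristic function of
$\ln(X/Y)$ is $|M(iy)|^2$. Hence
\begin{equation}\label{unimod}
\Delta(F)=0\quad\Longleftrightarrow\quad |B(iy)|=1\ \mbox{ for all real } y .
\end{equation}

Let $Q=y^2/\max(\sigma,|y|)$. We shall need the inequalities
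\begin{equation}\label{gam}
|\Gamma(s)|\le\Gamma(\sigma)e^{-Q/3}\ \ (\sigma>0),\qquad
|\Gamma(1+s)|\ge\Gamma(1+\sigma)e^{-\pi|y|/2}\ \ (\sigma\ge0).
\end{equation}
Both follow from
$\Gamma(\sigma)^2/|\Gamma(s)|^2=\prod_{k\ge0}(1+y^2/(\sigma+k)^2)$. Indeed, the
logarithm of this product is at least
$\int_{\max(\sigma,|y|)}^\infty\ln(1+y^2/t^2)dt\ge Q\ln2$, and for $\sigma\ge1$ the
product is at most $\sinh(\pi y)/(\pi y)$.

For $x>0$ and a function $\phi$ analytic in a vertical strip, with
$\phi(s)=O(e^{|y|/2})$, we write
$$
\cP_x[\phi]=\frac{e^x}{2\pi i}\int_{\sigma-i\infty}^{\sigma+i\infty}
\Gamma(s)\phi(s)x^{-s}ds,\qquad\sigma>0 .
$$
The value does not depend on the choice of the line in the strip.

\begin{lem}\label{P}
{\rm a)} $\cP_x[1]=1$ and $\cP_x[s(s+1)\cdots(s+k-1)]=x^k$.

{\rm b)} If $x\ge1$ and the strip contains the line $\sigma=x$, then
$$
|\cP_x[\phi]|\le Cx^{-1/2}\int_{-\infty}^\infty|\phi(x+iy)|e^{-Q/3}dy .
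$$

{\rm c)} If $\phi$ is analytic and $|\phi(s)|\le Ke^{|y|/2}$ for
$-3/2\le\sigma\le1$, then $|\cP_x[\phi]-\phi(0)|\le CKx$ for $0<x\le1$.
\end{lem}

\begin{proof}
Part a) is Mellin inversion for $\Gamma(s+k)$. Part b) follows from (\ref{gam}) and
Stirling's formula. For c) move the line to $\sigma=-3/2$, crossing the poles at
$0$ and $-1$.
\end{proof}

\subsection{Classes where the property is characteristic}

\begin{theorem}\label{char}
Suppose that $\Delta(F)=0$, $\mu<\infty$, and $\E e^{tX}<\infty$ for all $t<1/\mu$.
Then $F$ is exponential. In particular, every HNBUE df with $\Delta(F)=0$ is
exponential.
\end{theorem}

\begin{proof}
We may take $\mu=1$. Then $B$ is analytic for $\sigma>0$, continuous for
$\sigma\ge0$, and $B(1)=1$. Fix $t\in(0,1)$. Since
$(tx)^\sigma\le(\sigma/e)^\sigma e^{tx}\le\Gamma(1+\sigma)e^{tx}$, we get from
(\ref{gam})
$$
|t^sB(s)|\le e^{\pi|y|/2}\,\E e^{tX},\qquad\sigma\ge0 .
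$$
So $t^sB(s)$ is of exponential type and is bounded on the positive axis. By
(\ref{unimod}) it has modulus one on the imaginary axis. The
Phragm\'en--Lindel\"of principle in the two quadrants shows that it is bounded, and
then the same principle in the half-plane gives $|t^sB(s)|\le1$. Letting $t\to1$ we
obtain $|B|\le1$. As $B(1)=1$, the maximum principle yields $B\equiv1$.

For an HNBUE df the bound on $G$ gives the required exponential moments.
\end{proof}

For negative ageing we record what the elementary argument behind \cite{Desh},
\cite{DK} gives.

\begin{predl}\label{nwu}
Every NWU df with $\Delta(F)=0$ is exponential.
\end{predl}

\begin{proof}
The df $F$ is continuous because $\P(X=Y)=0$, and $L=-\ln\bar F$ is finite by the
NWU property. For each integer $k\ge1$,
$$
(k+1)^{-1}=\E\bar F(kY)\ge\E\bar F(Y)^k=(k+1)^{-1}.
$$
Hence $L(kx)=kL(x)$ on the support of $F$. For positive $x,x'$ in the support,
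$kx\le k'x'$ thus implies $kL(x)\le k'L(x')$. Therefore $L(x)=\lambda x$ on the
support, with some $\lambda>0$. Since $L$ is constant on the closure of any gap of
the support, there are no gaps.
\end{proof}

\subsection{Classes where it is not}

Theorem \ref{char} does not extend to $\mathcal L$, and its analogue for negative
ageing fails already in the IMRL class.

\begin{theorem}\label{counter}
Each of the classes IMRL and $\mathcal L$ contains non-exponential laws with
$\Delta(F)=0$ which are arbitrarily close in total variation to the standard
exponential law.
\end{theorem}

\begin{proof}
{\it The class IMRL.} Let $\theta>1$, let $Z$ have the density
$(1+(x-1)/\theta)e^{-x}$, and let $Z'$ be uniform on $(0,1)$ and independent of
$Z$. For $X=Z\,(Z')^{-1/\theta}$ we have $B(s)=(\theta+s)/(\theta-s)$, so that
$\Delta(F)=0$. As $\theta\to\infty$, this law tends to the exponential one in total
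variation. Comparison of Mellin transforms gives
$\bar F(x)=2\theta\int_0^1u^{\theta-1}e^{-xu}du-e^{-x}$. Hence
$$
e^xG(x)=\sum_{k\ge0}m_k\frac{x^k}{k!},\qquad
m_k=2\theta\int_0^1v^k(1-v)^{\theta-2}dv-{\bf 1}\{k=0\}.
$$
Here $m_1/m_0=2/(\theta+1)$ and $m_{k+1}/m_k=(k+1)/(k+\theta)$ for $k\ge1$. Thus
$m_{k+1}^2\le m_km_{k+2}$ for all $k\ge0$. By the Cauchy--Schwarz inequality
$e^xG(x)$ is log-convex, and so is $G$.

{\it The class $\mathcal L$.} Put
$$
b(z)=\frac{z^2-1.8z+1}{z^2+1.8z+1},\qquad \ln b(z)=-3.6z-0.288z^3+O(z^5),
$$
and, for large $R$, let $f(x)=e^{-x}\cP_x[b((s-1)/R)]$. We have
$|b'(z)|\le C(1+|z|)^{-2}$ for $\Re z\ge-1/2$. So Lemma \ref{P} gives
$e^xf(x)=b(x/R)+O(R^{-1/2})$ uniformly in $x>0$. As $\inf_{x\ge0}b(x)>0$, the
function $f$ is positive. By Mellin inversion it is a probability density with
$B(s)=b(s/R)$, whence $\Delta(F)=0$. By Scheff\'e's lemma $f$ tends to $e^{-x}$ in
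$L^1$ as $R\to\infty$.

The mean is $\mu=b(1/R)$, and in the strip $|\sigma|\le3$
$$
\mu^{s}B(-s)=1+0.288R^{-3}(s^3-s)+r(s),\qquad |r(s)|\le C(1+|s|)^5R^{-5},
$$
where $r(0)=r(1)=r(-1)=0$. Therefore
\begin{align*}
\E e^{-tX/\mu}&=\frac1{2\pi i}\int_{1/2-i\infty}^{1/2+i\infty}
\frac{\pi}{\sin\pi s}\,\mu^sB(-s)t^{-s}ds\\
&=\frac1{1+t}-\frac{0.288}{R^3}\,\frac{6t^2}{(1+t)^4}
+O\big(R^{-5}\min(t^2,t^{-2})\big).
\end{align*}
To estimate the term with $r$ we moved the line to $\sigma=-5/2$ if $t\le1$ and to
$\sigma=5/2$ if $t>1$; the only pole crossed is $-2$ or $2$. For large $R$ the
right side is at most $(1+t)^{-1}$ for all $t>0$.
\end{proof}

\section{Stability of the characterization}

For a class $\mathcal K$ of df's let
$$
\Omega_{\mathcal K}(\eps)=\sup\{d(F):\ F\in\mathcal K,\ \Delta(F)\le\eps\}.
$$

\subsection{The NBU class}

Here the stability is of power type. We do not claim that the exponent below is
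the best one.

\begin{predl}\label{nbu}
$\Omega_{\rm NBU}(\eps)\le C\sqrt\eps$.
\end{predl}

\begin{proof}
Let $\mu=1$ and $0<t=\sqrt\eps\le1/10$. As $F$ is NBUE, we have $\E Y^2\le2$ and
$F(x)\le\int_0^x\bar F(u)du\le x$. Next,
$$
\E F(tY)\ge H(t)-\eps\ge t-2t^2>\E\,[\,tY(1-5t+tY)\,].
$$
Hence $F(h)>h(1-5t+h)$ for some $h>0$, and $F(h)\le h$ forces $h<5t$. By the NBU
property,
$$
\bar F(x)\le\bar F(h)^{\lfloor x/h\rfloor}\le e^{-(1-5t)(x-h)}\le e^{-x}+Cte^{-x/3}.
$$
Finally, $\bar F(x)\ge1-\int_0^x\bar F(u)du\ge e^{-x}-Ct$.
\end{proof}

\subsection{The DMRL, NBUE and HNBUE classes}

\begin{theorem}\label{main}
Let $\mathcal K$ be any of the classes DMRL, NBUE, HNBUE. Then for $0<\eps\le1/2$
$$
c\,\Big(\ln\frac1\eps\Big)^{-3/2}\le\Omega_{\mathcal K}(\eps)\le
C\,\Big(\ln\frac1\eps\Big)^{-3/2}.
$$
\end{theorem}

It is enough to prove the upper estimate for HNBUE and the lower one for DMRL. The
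latter is postponed to Section 4.

\begin{proof}[Proof of the upper estimate]
Let $F$ be HNBUE with $\mu=1$ and $\Delta(F)\le\eps$. We may assume that $\eps$ is
small. Put
$$
T=\tfrac1{10}\ln(1/\eps),\qquad R=\sqrt T .
$$
We show that $\sup_x|\bar F(x)-e^{-x}|\le CR^{-3}$.

\smallskip
{\it Step 1: bounds on the axes.} For $\sigma>1$ we have
$M(\sigma)=\sigma(\sigma-1)\int_0^\infty x^{\sigma-2}G(x)dx\le\Gamma(1+\sigma)$,
while $M(\sigma)\le1$ on $[0,1]$. Together with (\ref{gam}) this gives
\begin{equation}\label{axes}
B(1)=1,\qquad 0<B(2)\le1,\qquad |B(s)|\le2e^{\pi|y|/2}\quad(\sigma\ge0).
\end{equation}
Further, $xF(x)\le\int_0^{2x}F(u)du=2x-1+G(2x)\le2x^2$, so $F(x)\le2x$. Hence $M$ is
analytic for $\sigma>-1$ and $|M(s)|\le C$ for $|\sigma|\le1/2$. It also follows
that $|H_F(t)-H(t)|\le\min(\eps,2t,2/t)$. For $|\sigma|\le1/2$ integration by parts
yields
\begin{multline}\label{prod}
|M(s)M(-s)-\Gamma(1+s)\Gamma(1-s)|\\
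=\Big|s\int_0^\infty(H_F(t)-H(t))t^{s-1}dt\Big|\le C|s|\sqrt\eps .
\end{multline}
Since $\Gamma(1+s)\Gamma(1-s)=\pi s/\sin\pi s$ and $\sqrt\eps=e^{-5T}$, we get
\begin{equation}\label{prodB}
|B(s)B(-s)-1|\le e^{-T},\qquad|\sigma|\le1/2,\ |y|\le T .
\end{equation}
In particular, $\ln|B(iy)|\le e^{-T}$ for $|y|\le T$.

\smallskip
{\it Step 2: $B$ is bounded on a half-disc of radius $R$.} Consider the
quarter-disc $|s|<T$, $0<\arg s<\pi/2$. The subharmonic function $\ln|B/2|$ is
nonpositive on its two radii and is at most $\pi T/2$ on its arc. Therefore
$$
\ln|B(s)/2|\le T\arg\frac{1+s^2/T^2}{1-s^2/T^2}\le\frac{2|s|^2}{T}.
$$
By symmetry, $|B|\le2e^2<e^3$ in $\mathcal D=\{|s|<R,\ \sigma>0\}$.

\smallskip
{\it Step 3: rigidity.} Put $h(s)=e^{-T}+4\arctan(s/R)$ and $g=Be^{-h}$. The real
part of $h$ is bounded in $\mathcal D$. It equals $e^{-T}$ on the diameter and
$e^{-T}+\pi$ on the arc. So $|g|\le1$ in $\mathcal D$, and the inequality is strict
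because $g(1)<1$. The map $z=s/(1-s^2/R^2)$ takes $\mathcal D$ conformally onto the
right half-plane. The function $k=(1-g)/(1+g)$ has positive real part and is real
for real $s$. By the Herglotz representation there is a finite positive measure
$\nu$ on $[0,\infty]$ such that
$$
\rho(s):=\frac{k(s)}{z}=\int\frac{1+t^2}{z^2+t^2}\,\nu(dt),
$$
the integrand being $1$ at $t=\infty$.

Let $z_1,z_2$ be the images of $s=1,2$, so that $z_j=j+O(R^{-2})$. By (\ref{axes}),
$k(1)=\tanh(h(1)/2)$ and $k(2)\ge\tanh(h(2)/2)$. Thus
$$
\rho(1)=2/R+O(R^{-3}),\qquad\rho(2)\ge2/R-CR^{-3}.
$$
On the other hand,
$$
\rho(1)-\rho(2)=(z_2^2-z_1^2)\int\frac{(1+t^2)\,\nu(dt)}{(z_1^2+t^2)(z_2^2+t^2)} .
$$
It follows that
\begin{equation}\label{nu}
\int\frac{\nu(dt)}{1+t^2}\le CR^{-3}.
\end{equation}

Now let $\sigma=1/2$ and $|y|\le\sqrt R$. Then $z=s+O(|s|^3R^{-2})$ and
$\Re z\ge1/4$. Hence $1+t\le1+|z|+|z\pm it|\le C|s|\,|z\pm it|$, and (\ref{nu}) gives
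$$
|\rho(s)-\rho(1)|\le|z^2-z_1^2|\int\frac{(1+t^2)\,\nu(dt)}{|z^2+t^2|(z_1^2+t^2)}
\le C|s|^4R^{-3}.
$$
So $k(s)=2s/R+O(|s|^5R^{-3})$, which is small. Consequently
$\ln g(s)=-4s/R+O(|s|^5R^{-3})$. The linear term cancels with that of $h$, and we
obtain
\begin{equation}\label{lines}
|B(s)-1|\le C|s|^5R^{-3},\qquad\sigma=\pm1/2,\ |y|\le\sqrt R .
\end{equation}
Here the case $\sigma=-1/2$ follows from the case $\sigma=1/2$ by (\ref{prodB}).

\smallskip
{\it Step 4: inversion.} Let $|y_0|\le\sqrt R/2$. Apply the maximum principle in
the rectangle $|\sigma|\le1/2$, $|y|\le\sqrt R$ to the analytic function
$$
s^{-1}(s+2)^2\big(M(s)-\Gamma(1+s)\big)e^{(s-iy_0)^2}.
$$
It is $O(R^{-3})$ on the vertical sides by (\ref{lines}) and (\ref{gam}), and it is
$O(\sqrt R\,e^{-R/4})$ on the horizontal sides. Hence
$$
|M(iy)-\Gamma(1+iy)|\le CR^{-3}\frac{|y|}{1+y^2},\qquad|y|\le\sqrt R/2 .
$$
For the remaining $y$ we use the bound
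$|M(iy)|\le|\Gamma(1+iy)|+C|y|^{1/2}\eps^{1/4}$, which follows from (\ref{prod}).
The logarithm of an exponential variable has a bounded density. So Esseen's
smoothing inequality \cite[Ch.~XVI]{Feller}, applied to $\ln X$, gives
$$
\sup_x|\bar F(x)-e^{-x}|\le
C\int_{-R^3}^{R^3}\frac{|M(iy)-\Gamma(1+iy)|}{|y|}\,dy+\frac C{R^3}\le\frac C{R^3}.
$$
\end{proof}

\section{Least favorable alternatives}

The lower estimate in Theorem \ref{main} follows from the next result, with $T$
equal to a large multiple of $\ln(1/\eps)$.

\begin{theorem}\label{lower}
There are $c_1,c_2>0$ such that for every sufficiently large $T$ there exists a
DMRL df $F^{(T)}$ with a positive density for which
$$
\Delta(F^{(T)})\le e^{-c_1T},\qquad d(F^{(T)})\ge c_2T^{-3/2}.
$$
As $T\to\infty$, these laws tend in total variation to the standard exponential law.
\end{theorem}

We first explain the idea. If $\ln B$ is odd, then (\ref{unimod}) holds. If $\ln B$
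is concave on the positive axis and varies slowly, the inverse transform should be
DMRL. By Theorem \ref{char} this cannot succeed on the whole half-line, so we aim
at an interval of length of order $T$. The obvious choice $\ln B=-s^3/T^2$ leads
only to a distance of order $T^{-2}$. We gain more by giving $B$ zeros at the scale
$\sqrt T$ and restoring the modulus on the imaginary axis by an outer function.

The construction has two parameters, a large $a$ and a small $\kappa\in(0,1/2)$.
The constants $C,c$, and those implied by $O(\cdot)$, do not depend on them, while
$T$ is taken large in terms of $a$ and $\kappa$.

\subsection{An auxiliary entire function}

Let $S(\zeta)=\pi^{-1}\int_\zeta^{+\infty}v^{-2}\sin^2v\,dv$. This entire function
decreases from $1$ to $0$ on the real line. Integration along horizontal lines
gives $|S(\zeta)|\le Ce^{2|\Im\zeta|}$ everywhere, and
$|S(\zeta)|\le C|\zeta|^{-1}e^{2|\Im\zeta|}$ for $\Re\zeta\ge0$. Put
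$$
\chi(\zeta)=S(a^2+\zeta)^4\big(S(a^2+\zeta)-S(a^2)\big)^2,\qquad
\varphi(z)=\chi(z^2).
$$
Then $\chi(0)=\chi'(0)=0$, and
$|\chi(\zeta)|\le Ca^{-4}(1+|\zeta|)^{-4}e^{12|\Im\zeta|}$ for $\Re\zeta\ge-1$. By
Cauchy's inequalities the same bound holds for $\chi'$ and $\chi''$ when
$\Re\zeta\ge0$. Therefore $|\varphi(z)|\le Ce^{12|\Im z^2|}$ for all $z$, and for
$|\arg z|\le\pi/4$
\begin{equation}\label{phi}
|z\varphi'(z)|\le Ce^{12|\Im z^2|},\qquad
|\varphi''(z)|\le\frac{C|z|}{a^4(1+|z|)^4}\,e^{12|\Im z^2|}.
\end{equation}

The function $\varphi(it)$ increases in $t\ge0$, takes values in $[0,1]$, and is
$O(t^4)$ at zero. For large $a$ it increases by at least $1/2$ on $[a/2,2a]$. Put
$\omega(t)=-\ln(1-\kappa\varphi(it))$ and, for $\Re z>0$,
$$
\psi(z)=\frac2\pi\int_0^\infty\frac{z\,\omega(t)}{z^2+t^2}\,dt
=\frac2\pi\int_0^\infty\arctan\frac zt\,d\omega(t).
$$
Then
$$
\psi''(z)=-\frac4\pi\int_0^\infty\frac{zt}{(z^2+t^2)^2}\,d\omega(t).
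$$
The measure $d\omega$ is positive and gives mass at least $\kappa/2$ to $[a/2,2a]$.
Hence, for $x>0$ and $|\arg z|\le\pi/8$,
\begin{equation}\label{psi}
\begin{gathered}
\frac{c\kappa x}{a^3(1+x)^4}\le-\psi''(x)\le\frac{2\psi'(0+)}x,\\
|\psi''(z)|\le C|\psi''(|z|)|,\qquad|\psi'(z)|\le C\psi'(0+)<\infty .
\end{gathered}
\end{equation}
Moreover, $|\psi''(x)|/x$ decreases and $x^3|\psi''(x)|$ increases.

\subsection{Construction of the Mellin transform}

From now on $R=\sqrt{1000\,T}$. For $\Re w>0$ let
$$
\Psi(w)=-\frac2\pi\int_0^\infty\frac{w}{w^2+t^2}
\ln\big|1-\kappa\varphi(it/R)e^{it^3/T^2}\big|\,dt .
$$
For $0<\sigma\le T/2$ put $w=T\tan(s/T)$, $z=w/R$, and define
$$
U(s)=\Psi(w)-\frac{w^3}{T^2},\qquad A(s)=\kappa\varphi(z)e^{-w^3/T^2},\qquad
B=e^{U}(1-A).
$$
The function $\Re\Psi$ is the Poisson integral of a continuous function bounded by
$\ln2$. It is chosen so that $|B(s)|\to1$ as $s$ tends to any point of the
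imaginary axis. We also put
$$
\Lambda(x)=R^{-2}|\psi''(x/R)|+x/T^2 .
$$
By the properties of $\psi$, we have $\Lambda(x')\le C\Lambda(x)$ for
$x/2\le x'\le2x$. Also $x\Lambda(x)\to0$ when $T\to\infty$ and $x/T\to0$.

\begin{lem}\label{sector}
In the sector $\Sigma=\{0<|s|\le T/10,\ |\arg s|\le\pi/10\}$,
$$
|U'(s)|\le o(1)+C|s|^2/T^2,\qquad|U''(s)|\le C\Lambda(\sigma),\qquad
U''(\sigma)\le-c\Lambda(\sigma),
$$
where $o(1)\to0$ uniformly as $T\to\infty$. If in addition $\sigma\ge1$, then
$$
|A(s)|+\sigma|A'(s)|+\frac{|A''(s)|}{\Lambda(\sigma)}\le
C(\kappa+a^{-1})\,e^{y^2/(20\sigma)} .
$$
\end{lem}

\begin{proof}
In $\Sigma$ we have $|w/s-1|\le0.01$, so that $|\arg w|\le\pi/8$ and
$\Re w^3\ge\sigma^3/4$. Also $w'=1+w^2/T^2$ and $|w''|\le C\sigma/T^2$.

Write $\Psi(w)=\psi(w/R)+\Psi_1(w)$. Since
$|1-pe^{i\vartheta}|^2=(1-p)^2+2p(1-\cos\vartheta)$, we have
$$
\Psi_1(w)=\int_0^\infty\frac{w\,\omega_1(t)}{w^2+t^2}\,dt,\qquad
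|\omega_1(t)|\le C\kappa\min(1,t^6/T^4).
$$
For $|\arg w|\le\pi/8$ the first two derivatives of $w/(w^2+t^2)$ in $w$ are bounded
by $Ct^{-2}$ and $C|w|t^{-4}$. So $|\Psi_1'|\le CT^{-2/3}$ and
$|\Psi_1''|\le C\kappa|w|/T^2$. In particular $\Psi'=o(1)$. For small $\kappa$, the
claims on $U$ now follow from (\ref{psi}) and the formulas
\begin{align*}
U'&=(\Psi'-3w^2/T^2)\,w',\\
U''&=\big(R^{-2}\psi''(z)+\Psi_1''-6w/T^2\big)(w')^2+(\Psi'-3w^2/T^2)\,w'' .
\end{align*}

By (\ref{phi}) and (\ref{psi}),
$\kappa R^{-2}|\varphi''(z)|\le Ca^{-1}\Lambda(\sigma)e^{12|\Im z^2|}$. We
differentiate $A$ twice and use this bound, the bounds for $\varphi$ and
$z\varphi'$, and $\sigma/T^2\le\Lambda(\sigma)$. The left side of the last claim is
then seen to be at most
$$
C(\kappa+a^{-1})\Big(1+\frac{\sigma^3}{T^2}\Big)
\exp\Big(12|\Im z^2|-\frac{\sigma^3}{4T^2}\Big).
$$
The identity
$\tan(u+iv)=(\sin2u+i\sinh2v)/(\cos2u+\cosh2v)$ shows that in the whole strip
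$0\le\sigma\le T/2$
\begin{equation}\label{w}
0\le\Re w\le2\sigma,\qquad|\Im w|\le2|y|,\qquad|w|\le T .
\end{equation}
Hence $12|\Im z^2|\le\sigma|y|/(10T)\le y^2/(20\sigma)+\sigma^3/(20T^2)$, which
completes the proof.
\end{proof}

\begin{lem}\label{global}
The function $B$ extends analytically to $-4<\sigma\le T/2$ and to $|s|<R$. For
$|\sigma|<4$ we have $|B(s)|\le C$ and $B(s)B(-s)=1$. Moreover,
\begin{equation}\label{glob}
|B(s)|\le C\exp\big(25\,\sigma\min(|y|,T)/T\big),\qquad0\le\sigma\le T/2,
\end{equation}
and, with real $b=O(R^{-1})$ and $c\kappa a^{-3}R^{-3}\le\gamma\le CR^{-3}$,
\begin{equation}\label{taylor}
\ln B(s)=bs-\gamma s^3+O(|s|^5R^{-5}),\qquad|s|\le R/2 .
\end{equation}
\end{lem}

\begin{proof}
Let $m=\sigma\min(|y|,T)/T$. By (\ref{w}), $-\Re w^3/T^2\le12m$ and
$12|\Im z^2|\le m$. So $|A|\le C\kappa e^{13m}$, and (\ref{glob}) follows from
$|\Re\Psi|\le\ln2$.

On the right half of the domain $\{|\sigma|<4\}\cup\{|s|<R\}$ both $m$ and
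$|\Re w^3|/T^2$ are bounded by absolute constants. For small $\kappa$ we thus have
$|A|\le1/2$ there, and $\ln|B|$ is harmonic with $|\ln|B||\le C$. It vanishes on the
imaginary axis and is even in $y$. By the reflection principle, $\ln B$ extends to
an odd analytic function on the whole domain, with $|\Re\ln B|\le C$. Its $k$-th
Taylor coefficient at zero is therefore $O(R^{-k})$, uniformly in $k$. This gives
(\ref{taylor}).

Finally, $A$ vanishes to the fourth order at zero. Hence
$6\gamma=-\lim_{x\downarrow0}U''(x)/x\ge c\kappa a^{-3}R^{-3}$ by Lemma
\ref{sector} and (\ref{psi}).
\end{proof}

\subsection{The ageing property}

For $j=-1,0,1$ define the real functions
$$
g_j(x)=e^{-x}\,\cP_x[B(s+j)],\qquad x>0 .
$$
The relation $s\Gamma(s)=\Gamma(s+1)$ gives $g_1'=-g_0$ and $g_0'=-g_{-1}$. By Lemma
\ref{P}, $g_j(0+)=B(j)$, and in particular $g_0(0+)=1$. Thus $g_1$, $g_0$, $g_{-1}$
are our candidates for $G$, $\bar F$ and the density.

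\begin{lem}\label{dmrl}
One can fix $a$, $\kappa$ and $\delta\in(0,1/200)$ so that for all large $T$
$$
g_{-1},\ g_0,\ g_1>0\quad\mbox{and}\quad g_1g_{-1}\le g_0^2\quad\mbox{on }(0,\delta T].
$$
\end{lem}

\begin{proof}
It suffices to choose $a$ and $\kappa$ so that the inequalities eventually hold
along every sequence of pairs $(T,x)$ with $T\to\infty$ and $x/T\to0$. We may treat
two ranges of $x$ separately.

\smallskip
{\it The range $x\le\ln^2T$.} Put $\xi=xe^{-b}$ and
$B_*(s)=e^{-bs}B(s)=1-\gamma s^3+r(s)$. Then
$$
g_j(x)=e^{bj-\xi}u_j,\qquad u_j=\cP_\xi[B_*(s+j)].
$$
Let $-3\le\sigma\le3\ln^2T$. By Lemma \ref{global}, $|r(s)|\le C|s|^5R^{-5}$ if
$|s|\le R/2$, and $|r(s)|\le C|s|^5R^{-5}e^{|y|/10}$ otherwise. We apply Lemma
\ref{P}, part b) for $\xi\ge1$ and part c) for $\xi<1$, and get
\begin{equation}\label{small}
u_j=B_*(j)-\gamma\big(p_j(\xi)-p_j(0)\big)+O\big(\xi(1+\xi)^4R^{-5}\big),
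\end{equation}
where $p_j(\xi)=\cP_\xi[(s+j)^3]$. By part a) these are cubic polynomials with
$$
p_j(0)=j^3,\qquad p_0(\xi)=\xi^3-3\xi^2+\xi,\qquad p_1+p_{-1}-2p_0=6\xi .
$$
In particular $u_j\to1$. Since $B_*(1)B_*(-1)=B_*(0)=1$ and
$B_*(\pm1)=1+O(R^{-3})$, we find
$$
u_0^2-u_1u_{-1}=6\gamma\xi+O\big(\xi(1+\xi)^5R^{-5}\big).
$$
This is positive for large $T$.

\smallskip
{\it The range $x>\ln^2T$.} By Lemma \ref{sector}, $U'=o(1)$ on $[x/2,2x]$. So we can
choose $\sigma$ in this interval with $x=\sigma e^{U'(\sigma)}$. For this fixed
$\sigma$ put
$$
V(\zeta)=U(\zeta)-U(\sigma)-U'(\sigma)(\zeta-\sigma),\qquad\beta=e^V(1-A).
$$
Integrating along the line $\Re s=\sigma$, we get
$$
g_j(x)=e^{U(\sigma)-\sigma+(j-\sigma)U'(\sigma)}J_j,\qquad
J_j=\cP_\sigma[\beta(s+j)].
$$
By the inequality between the arithmetic and geometric means, it is enough to show
that $J_j>0$ and $J_1+J_{-1}<2J_0$. Write $\Lambda=\Lambda(\sigma)$ and
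$q=y^2/\sigma$, and recall that $\sigma\to\infty$ and $\sigma\Lambda\to0$.

First let $|y|\le\sigma/4$, so that $Q=q$. Let $\zeta=\sigma+\tau+iy$ with
$-1\le\tau\le1$. The disc of radius $0.3\sigma$ about $\sigma$ lies in $\Sigma$.
Lemma \ref{sector} and Cauchy's inequality give
\begin{gather*}
|V''(\zeta)-U''(\sigma)|\le C\Lambda\frac{1+|y|}\sigma,\qquad
|V'(\zeta)|\le C\Lambda(1+|y|),\\
|V(\zeta)|\le C\Lambda(1+y^2)=o(1)(1+q).
\end{gather*}
We insert these bounds, and the bounds for $A$ from Lemma \ref{sector}, in
$$
\beta''=e^V\big[(V''+(V')^2)(1-A)-2V'A'-A''\big].
$$
With $\eta=C(\kappa+a^{-1})+o(1)$ this gives
\begin{equation}\label{beta}
|\beta(\zeta)-1|\le\eta\,e^{q/10},\qquad
|\beta''(\zeta)-U''(\sigma)|\le\eta\,\Lambda\,e^{q/10}.
\end{equation}
The second bound remains true if $\beta''(\zeta)$ is replaced by
$$
\beta(s+1)+\beta(s-1)-2\beta(s)=\int_{-1}^1(1-|\tau|)\beta''(s+\tau)\,d\tau .
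$$

Now let $|y|>\sigma/4$, so that $Q\ge|y|/4$. Since
$|U(\sigma)|\le\ln2+8\sigma^3/T^2=o(\sigma)$, the bound (\ref{glob}) gives
$|\beta(s+j)|\le Ce^{o(1)|y|}$. This part of the line therefore contributes
$O(e^{-c\sigma})$ to the integral in Lemma \ref{P}\,b). As
$\sigma\ge\frac12\ln^2T$, the contribution is $o(T^{-2})$, and hence $o(\Lambda)$.

From Lemma \ref{P} and (\ref{beta}) we conclude that
$$
|J_j-1|\le C\eta+o(1),\qquad
|J_1+J_{-1}-2J_0-U''(\sigma)|\le(C\eta+o(1))\Lambda .
$$
Since $U''(\sigma)\le-c\Lambda$ and all constants are absolute, it remains to fix
$\kappa$ small and $a$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $x_1=\delta T$. Put $G=g_1$ on $[0,x_1]$ and
$$
G(x)=g_1(x_1)\exp\Big(-\frac{g_0(x_1)}{g_1(x_1)}(x-x_1)\Big),\qquad x>x_1 .
$$
By Lemma \ref{dmrl}, $G$ is continuously differentiable, convex and log-concave. It
tends to zero at infinity, and $G'(0)=-1$. So $\bar F=-G'$ defines a DMRL df
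$F=F^{(T)}$ with a positive density $f$, which equals $g_{-1}$ on $(0,x_1)$.

We have $Q\ge|y|-\sigma/4$. Using (\ref{gam}) and (\ref{glob}) on the line
$\sigma=x_1$, we get for $j=-1,0$
$$
|g_j(x)|\le C\,\Gamma(x_1)x^{-x_1}\int_{-\infty}^\infty e^{|y|/6-Q/3}dy
\le Ce^{-x_1/2}(x_1/x)^{x_1}.
$$
Hence
$$
\int_0^\infty|f-g_{-1}|\,dx\le g_0(x_1)+\int_{x_1}^\infty|g_{-1}|\,dx
\le Ce^{-\delta T/2}.
$$
By Mellin inversion, $\int_0^\infty x^{iy}g_{-1}(x)dx=\Gamma(1+iy)B(iy)$, where
$|B(iy)|=1$. So the image of the finite signed measure
$g_{-1}(x)g_{-1}(x')\,dx\,dx'$ under the map $(x,x')\mapsto x/x'$ has exactly the df
$H$. It follows that $\Delta(F)\le Ce^{-\delta T/2}$.

By (\ref{small}) with $j=0$,
$$
\bar F(e^b)-\bar F(e^b/2)^2=\frac{3\gamma}{4e}+O(R^{-5}).
$$
The left side vanishes for every exponential law, so it is at most $3d(F)$. The
lower bound for $\gamma$ now gives $d(F)\ge c_2T^{-3/2}$. Finally, (\ref{small})
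with $j=-1$ shows that $f(x)\to e^{-x}$ for each $x$, and Scheff\'e's lemma gives
convergence in total variation.
\end{proof}

\section{Application to the statistics $D_n$ and $W_n$}

Fix $\alpha\in(0,1)$. The tests reject $H_0$ when $D_n$, respectively $|W_n|$,
exceeds its $(1-\alpha)$-quantile under $H_0$. It is known that under $H_0$ the
process $\sqrt n(H-H_n)$ converges weakly to a nonzero continuous centered Gaussian
process, and that $\sqrt nW_n$ has a nondegenerate normal limit \cite{NV},
\cite{Silv}. The norm of a nonzero centered Gaussian element of a separable Banach
space has a continuous df \cite{Lif}. Thus the limiting null df's of $\sqrt nD_n$
and $\sqrt n|W_n|$ are continuous. We write $\|\cdot\|$ for the supremum norm.

\begin{lem}\label{couple}
For any $F$ we have $\E\|H_n-H_F\|\le Cn^{-1/2}$. If $F$ is within $\tau$ of an
exponential law in total variation, the sample can be coupled with an exponential
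sample, with $U$-empirical df $H_n^0$, so that
$$
\sqrt n\,\E\|H_n-H_n^0\|\le\sqrt n\,\Delta(F)+C\sqrt\tau .
$$
\end{lem}

\begin{proof}
Take independent pairs $(X_i,X_i^0)$ with $\P(X_i\ne X_i^0)\le\tau$. Following
Hoeffding \cite{Hoef}, write $H_n$ and $H_n^0$ as averages, over permutations of the
indices, of empirical df's of $m=\lfloor n/2\rfloor$ independent ratios $Z_k$ and
$Z_k^0$. Let $I=\{k:Z_k\ne Z_k^0\}$, so that $\E|I|\le2\tau m$. By Jensen's
inequality and symmetrization with independent random signs $e_k$,
$$
\E\|(H_n-H_F)-(H_n^0-H)\|\le\frac2m\,\E\sup_t
\Big|\sum_{k\in I}e_k\big({\bf 1}\{Z_k<t\}-{\bf 1}\{Z_k^0<t\}\big)\Big| .
$$
Given the ratios, the supremum is bounded by the sum of the maximal moduli of two
simple random walks with $|I|$ steps. By Doob's inequality its mean is at most
$4\sqrt{|I|}$. This proves the second claim. The first is proved in the same way,
with one walk of $m$ steps.
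\end{proof}

\begin{theorem}\label{tests}
{\rm a)} The power of the $D_n$-test tends to one uniformly over all HNBUE
alternatives with $d(F)\ge C(\ln n)^{-3/2}$. It also tends to one uniformly over all
NBU alternatives with $d(F)\ge r_n$, provided $n^{1/4}r_n\to\infty$.

{\rm b)} There is a sequence of DMRL alternatives with $d(F)\ge c(\ln n)^{-3/2}$
against which the powers of both the $D_n$-test and the $W_n$-test tend to $\alpha$.

{\rm c)} For every $\alpha'>\alpha$, each of the classes IMRL and $\mathcal L$
contains a fixed non-exponential law against which both powers are less than
$\alpha'$ for all large $n$.
\end{theorem}

\begin{proof}
a) By Theorem \ref{main} with $\eps=n^{-1/4}$, and by Proposition \ref{nbu}, we have
$\sqrt n\,\Delta(F)\to\infty$ uniformly over these alternatives. Also
$D_n\ge\Delta(F)-\|H_n-H_F\|$. By Lemma \ref{couple}, both the mean of the last term
and the critical value are $O(n^{-1/2})$.

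b) Take $F^{(T)}$ from Theorem \ref{lower} with $T=c_1^{-1}\ln n$. Then
$\Delta\le1/n$ and $\tau\to0$, so $\sqrt n\,\|H_n-H_n^0\|\to0$ in probability.
Replacing $H_n$ by $H_n^0$ changes either statistic by at most $\|H_n-H_n^0\|$. It
remains to use the continuity of the limiting null df's.

c) Take a law from Theorem \ref{counter}. By Lemma \ref{couple},
$\P(\sqrt n\,\|H_n-H_n^0\|>\tau^{1/4})\le C\tau^{1/4}$ for all $n$. Since $\tau$ is
arbitrarily small, we conclude as in b).
\end{proof}

For comparison, the Kolmogorov statistic with estimated scale (the Lilliefors
statistic) is at least $d(F)-O_P(n^{-1/2})$, and its critical values are
$O(n^{-1/2})$. So its power against the alternatives in b) tends to one.

\section{Conclusion}

Our results are collected in Table 1. They are asymptotic, and we have made no
attempt to obtain useful values of the constants.

\begin{table}[htbp]\centering
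\caption{The ratio property in ageing classes.}
\bigskip
\begin{tabular}{|c|c|c|c|}
\hline
Class & Characterization & $\Omega(\eps)$ & Separation rate of $D_n$\\
\hline
NBU & yes & $O(\eps^{1/2})$ & $O(n^{-1/4})$\\
DMRL & yes & $\asymp(\ln1/\eps)^{-3/2}$ & $\asymp(\ln n)^{-3/2}$\\
NBUE & yes & $\asymp(\ln1/\eps)^{-3/2}$ & $\asymp(\ln n)^{-3/2}$\\
HNBUE & yes & $\asymp(\ln1/\eps)^{-3/2}$ & $\asymp(\ln n)^{-3/2}$\\
$\mathcal L$ & no & does not tend to 0 & inconsistent\\
\hline
NWU & yes & not studied & not studied\\
IMRL & no & does not tend to 0 & inconsistent\\
\hline
\end{tabular}
\end{table}

The test based on $D_n$ can be used against any of the usual forms of positive
ageing up to HNBUE without loss of consistency. However, its high efficiency for
standard parametric families is far from uniform. Some DMRL laws at a small
distance $d$ from exponentiality are not detected with $\exp(c\,d^{-2/3})$
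observations, while $\exp(C\,d^{-2/3})$ observations suffice for all HNBUE laws at
this distance.

\end{document}
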